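# Exact Worst-Case Coverage of Trained Split Conformal Prediction for Stationary and Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under β-mixing, split conformal calibration asymptotically repairs any score fitted on an earlier block of the same series. We determine which stationary ergodic series have this property uniformly over buffer gaps, and how much coverage the others lose. For every such series with an atomless marginal law, we compute the limiting miscoverage in the worst case over learners and buffers. It is nominal if and only if a single future observation is asymptotically independent of the past in total variation, a condition that allows long memory. For a Markov chain the limit is $\min\{1,\alpha/(1-\beta_\infty)\}$, where $\beta_\infty$ is the limit of the β-mixing coefficients. In semi-functional partial linear regression driven by a strongly mixing Gaussian autoregression there is a dichotomy. If some power of the lag-one correlation operator is Hilbert–Schmidt, every learner is asymptotically valid. Otherwise the worst-case coverage is zero at every sample size and for all buffers, and we find the exact worst case among fits of given accuracy. For curves with $K$ components of autocorrelation $\rho$, we obtain the limiting miscoverage for all buffer lengths. Only the training buffer matters, and its critical length is $\log K/(2\log(1/\rho))$.

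**Keywords:** conformal prediction; semi-functional partial linear regression; β-mixing; functional time series; buffer gap; studentized residual

**MSC:** 62G15; 62M10; 62R10; 60G10

## 1. Introduction

The semi-functional partial linear model (SFPLM) [1] relates a scalar response to a vector $X_i\in\mathbb R^p$ and a curve $W_i$ in a separable Hilbert space $\mathcal H$. Its location-scale form is

$$Y_i=X_i^\top\beta_0+m(W_i)+\sigma(W_i)\eta_i. \tag{1}$$

Allohibi [2] studies split conformal intervals [3] for the SFPLM under geometric β-mixing, with studentized residuals and two buffer gaps. The coverage penalty there includes the estimation errors of $m$ and $\sigma$. That paper also notes that general theory gives validity without accurate estimates, and its simulations detect no benefit from the buffers.

The simulated curves in [2] are built from five independent autoregressive components with a common coefficient. Suppose that the expansion is continued indefinitely. The responses and the leading principal component scores do not change, and the series remains geometrically strongly mixing. Does calibration still repair an arbitrary fit? More generally, for which series does it do so, and what is lost for the others?

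Existing guarantees give sufficient conditions of two kinds. Oliveira et al. [4] and Barber and Pananjady [5] allow any learner and verify their conditions through β-mixing. Results under strong mixing [6,7] or functional dependence [8,9] assume that the fitted score approaches an oracle score, or that it was trained on independent data. The lower bound of [5] constructs one unfavorable process for each sample size. To our knowledge, neither a necessary and sufficient condition nor the worst-case coverage of a given process has been found.

Our contributions are the following.

(i) An exact formula for the limiting worst-case miscoverage of every stationary ergodic series with an atomless marginal law (Theorem 1), and a necessary and sufficient condition for validity (Corollary 1).

(ii) A dichotomy for Gaussian-driven curves (Theorem 2). In the untruncated design of [2], one training curve reveals the exact date of every later curve, and the worst-case coverage is zero. A scale-estimation term of the order found in [2] is then unavoidable.

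(iii) The exact first-order effect of both buffers when the number of components grows (Theorem 3).

The unfavorable learners are adversarial and depend on the law of the series. They show what can be guaranteed without restricting the learner. We do not claim that the kernel estimator of [2] fails.

Sections 2 and 3 give the setting and the procedure. Section 4 states the results, and Section 5 proves them. Section 6 contains examples, and Sections 7 and 8 discuss and conclude.

## 2. Model, Notation and Assumptions

### 2.1. Data and Dependence Coefficients

Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary with values in a Polish space $(\mathcal Z,\mathcal B)$ and marginal law $\pi$. We work on $\Omega=\mathcal Z^{\mathbb Z}$ with law $\mathbb P$ and shift $\vartheta$, so that $Z_i\circ\vartheta=Z_{i+1}$. Put $\mathcal F_i=\sigma(Z_j:j\le i)$ and $R=\mathbb P\otimes\pi$. For $A\subset\Omega\times\mathcal Z$, write $A_\omega=\{z:(\omega,z)\in A\}$.

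For $k\ge1$, let $\lambda_k$ be the law of $(\omega,Z_0(\omega))$ on $\mathcal G_k=\mathcal F_{-k}\otimes\mathcal B$. The *one-point coefficient* is

$$b(k)=\sup_{A\in\mathcal G_k}|\lambda_k(A)-R(A)|.$$

Coefficients of this form are used in online learning [10]. The usual $\beta(k)$ has the whole future $(Z_0,Z_1,\dots)$ in place of $Z_0$. Hence $b(k)\le\beta(k)$, with equality for Markov chains. Both sequences are nonincreasing, with limits $b_\infty$ and $\beta_\infty$.

### 2.2. The Limiting Density

Let $f_kR$ be the absolutely continuous part of $\lambda_k$ with respect to $R$ on $\mathcal G_k$, and let $s_k=1-\int f_k\,dR$ be the singular mass. Lemma 1 shows that $f_k$ converges in $L^1(R)$ to a function $f$. Define

$$s=1-\int f\,dR,\qquad \bar f(z)=\int f(\omega,z)\,\mathbb P(d\omega),\qquad \mu=\bar f\pi.$$

The measure $\mu$ has mass $1-s$. For $a>0$, set

$$H_a(\omega)=\sup_{B:\,\mu(B)\le a}\int_Bf(\omega,z)\,\pi(dz),\qquad L(a)=s+\mathbb EH_a. \tag{2}$$

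Thus $s$ is the probability that a remote observation falls in a $\pi$-null set predictable from the past. The quantity $H_a$ is the power of a Neyman–Pearson test on the remaining mass.

Write $F^{(i)}(\omega,z)=F(\vartheta^i\omega,z)$. By stationarity, the law of $(\omega,Z_i)$ on $\mathcal F_{i-k}\otimes\mathcal B$ has absolutely continuous part $f_k^{(i)}R$. In particular, for $i\ge1$ its law on $\mathcal F_0\otimes\mathcal B$ is

$$\nu_i=f_i^{(i)}R+\nu_i^{\rm s},$$

where $\nu_i^{\rm s}$ is singular with mass $s_i$. With norms in $L^1(R)$, put

$$e_k=\sup_{l\ge k}\|f_l-f\|,\qquad \delta_n=\Big\|\frac1n\sum_{i=1}^nf^{(i)}-\bar f\Big\|,\qquad \epsilon_n=\delta_n+\min_{1\le d\le n}\big\{e_d+2\sqrt{d/n}\big\}.$$

### 2.3. Assumptions

Each result names the conditions that it uses.

**(A1)** *Ergodicity.* The sequence $(Z_i)$ is ergodic.

**(A2)** *No atoms.* The law $\pi$ is atomless.

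**(B1)** *SFPLM.* $Z_i=(X_i,W_i,Y_i)$ satisfies (1) with $\sigma>0$. The $\eta_i$ are iid, have a continuous law, and are independent of the covariate sequence.

**(B2)** *Gaussian-driven curves.* $W_i=\Psi(G_i)$, where $\Psi$ is Borel and one-to-one on a Borel set of full measure. The sequence $(G_i)$ is a stationary Gaussian Markov chain in $\mathbb R^{\mathbb N}$, and $G_0$ has iid $N(0,1)$ coordinates. Its correlations are $\mathbb E[G_{k,j}G_{0,l}]=(T^k)_{jl}$, where $T$ is a contraction on $\ell^2$ with spectral radius less than one. The sequence $(X_i)$ is independent of $(G_i)$ and geometrically β-mixing.

**(B3)** *Finitely many components.* $W_i$ is a one-to-one Borel function of $(G_{i,1},\dots,G_{i,K})$, and $X_i$ is a Borel function of $(G_{i,K+1},\dots,G_{i,K+p})$. The coordinates are independent stationary Gaussian AR(1) sequences with unit variance and coefficient $\rho\in(0,1)$.

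For a Gaussian functional autoregression, $G_i$ in (B2) is the sequence of normalized principal component scores. The maximal correlation between $G_0$ and $G_k$ is $\|T^k\|$ [11], so (B1) and (B2) imply geometric strong mixing. Experiments 1 and 2 of [2] satisfy (B1) and (B3) with $K=5$. Their untruncated versions satisfy (B2) with $T=\rho\,\mathrm{Id}$.

## 3. Buffered Split Conformal Procedure

The training block is $Z_{1-n_1},\dots,Z_0$. For buffer lengths $g,g'\ge0$, the calibration indices and the test index are

$$I=\{g+1,\dots,g+n\},\qquad t=g+n+g'+1.$$

A *trained score* is a real Borel function $S(\omega,z)$ of the training block and of $z$. Put $S_i=S(\omega,Z_i)$. The studentized residual $|y-\hat y(x,w)|/\hat\sigma$ is the main example.

Fix $\alpha\in(0,1)$ and let $\kappa=\lfloor\alpha(n+1)\rfloor$, which we assume is at least one. Note that $\kappa-1\le\alpha n<\kappa+1$. The conformal threshold $\hat q$ is the $\kappa$-th largest calibration score. Equivalently, it is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest. The prediction set misses the response exactly when $S_t>\hat q$.

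For a fixed law of the series, the *worst-case miscoverage* is

$$M_n(g,g')=\sup_{n_1\ge1}\ \sup_S\ \mathbb P(S_t>\hat q).$$

Taking a supremum over $g'$ as well asks for validity at every later date on which the calibrated interval might be used.

## 4. Main Theoretical Results

### 4.1. Exact Worst-Case Miscoverage

**Theorem 1** (Exact limit). *Assume (A1) and (A2), and put $\Delta_n=7\sqrt{\epsilon_n}/\alpha$. Then $\Delta_n\to0$, and the following hold for every $n$ and $g$.*

*(a) $M_n(g,g')\le L(\alpha)+\Delta_n$ for all $g'$.*

*(b) $M_n(g,g')\ge L(\alpha)-\Delta_n$ for all $g'$ in a set of asymptotic density one.*

*(c) If $s=0$, or if the measures $\nu_i^{\rm s}$, $i\ge1$, are pairwise singular, then the bound in (b) holds for all $g'$.*

*In particular, $\sup_{g,g'}M_n(g,g')\to L(\alpha)$.*

**Corollary 1** (Characterization of validity). *Assume (A1) and (A2).*

*(a) $L(\alpha)\ge\alpha$, with equality if and only if $b(k)\to0$.*

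*(b) If $\bigcap_i\mathcal F_i$ is trivial, as it is under strong mixing, then $L(\alpha)=\min\{1,\alpha+b_\infty\}$.*

*(c) If $(Z_i)$ is Markov, then $L(\alpha)=\min\{1,\alpha/(1-\beta_\infty)\}$, read as $1$ when $\beta_\infty=1$.*

*(d) Suppose that (B1) holds and $(X_0,W_0)$ has an atomless law. Then Theorem 1 remains true when $M_n$ is restricted to studentized residuals with the true center and a trained scale $\hat\sigma(x,w)$.*

For Markov chains, β-mixing is therefore necessary for validity over all learners and buffers. For general series the weaker condition $b(k)\to0$ is the right one. Its sufficiency also has a finite sample form.

**Proposition 1** (Finite sample bound). *For every strictly stationary sequence and all $d\ge1$ and $g,g'\ge0$,*

$$M_n(g,g')\le\alpha+2b(d)+4\sqrt{d/n}.$$

### 4.2. A Dichotomy for Functional Covariates

Call a fit $(\hat y,\hat\sigma)$ *$(r_m,r_\sigma)$-accurate* if, for every training sample and all $(x,w)$,

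$$|\hat y(x,w)-x^\top\beta_0-m(w)|\le r_m\sigma(w),\qquad |\log(\hat\sigma(w)/\sigma(w))|\le r_\sigma.$$

**Theorem 2** (Dichotomy and exact estimation cost). *Assume (B1) and (B2).*

*(a) If some power of $T$ is Hilbert–Schmidt, then $(Z_i)$ is geometrically β-mixing, and $M_n(g,g')\to\alpha$ uniformly in $g,g'$.*

*(b) Otherwise, $M_n(g,g')=1$ for all $n,g,g'$.*

*(c) In case (b), suppose that $\eta_0$ has a unimodal density symmetric about zero. Let $\zeta$ be the $\kappa$-th largest of $|\eta_1|,\dots,|\eta_n|$. For all $n_1,n,g,g'$, the minimum coverage of the studentized interval over $(r_m,r_\sigma)$-accurate fits equals*

$$\mathbb P\big(|\eta_0+r_m|\le e^{-2r_\sigma}\zeta\big). \tag{3}$$

*It is attained by a fit with $\hat\beta=\beta_0$ for which, almost surely, $\hat m=m$ and $\hat\sigma=\sigma$ almost everywhere under the marginal law of $W_0$.*

The minimizing fit has zero integrated estimation error, so no guarantee can rest on that error alone. For standard normal errors, let $\Phi$ be the normal distribution function and $q=\Phi^{-1}(1-\alpha/2)$. As $n\to\infty$, (3) tends to $\mathbb P(|\eta_0+r_m|\le e^{-2r_\sigma}q)$. By Taylor's formula, this equals

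$$1-\alpha-q\,\Phi'(q)\,(4r_\sigma+r_m^2)+O(r_\sigma^2+r_m^4).$$

The loss is linear in the scale error, like the studentization term of [2], and quadratic in the regression error.

### 4.3. The Effect of the Buffers

**Theorem 3** (Critical buffer length). *Assume (B1) and (B3), with $p$ and $\rho$ fixed and with $K,g,g'$ depending on $n$. Put*

$$\tau=\frac{\log K}{2\log(1/\rho)}.$$

*If $(\tau-g)_+/n\to\theta\in[0,\infty]$, then*

$$M_n(g,g')\longrightarrow\frac{\alpha}{\max\{1-\theta,\alpha\}}.$$

In this model, all learners are uniformly asymptotically valid exactly when $g\ge\tau-o(n)$. The second buffer has no first-order effect. When $\log K=o(n)$, neither buffer is needed, in agreement with the simulations of [2].

In general, the second buffer can do harm. This is why Theorem 1(b) cannot hold for all $g'$.

**Proposition 2** (A long buffer can destroy validity). *There is a Markov chain satisfying (A1) and (A2) for which*

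$$\limsup_{n\to\infty}\ \sup_{g+g'\le n}M_n(g,g')\le\alpha\qquad\text{and}\qquad L(\alpha)=1.$$

### 4.4. Auxiliary Lemmas

**Lemma 1** (Limiting density). *The sequence $f_k$ converges in $L^1(R)$ to a function $f$ measurable with respect to $\bigcap_k\mathcal G_k$. Moreover, $0\le s_k-s\le e_k$ and $b_\infty=\int(1-f)_+\,dR$. The marginals of $fR$ are bounded above by $\mathbb P$ and $\pi$. Under (A1), $\epsilon_n\to0$.*

**Lemma 2** (Optimal sets). *Assume (A2). For each $a>0$ there is a set $A^a\in\bigcap_k\mathcal G_k$ whose sections attain the supremum in (2). The map $a\mapsto H_a$, with $H_0=0$, is concave and nondecreasing. Also $L(a)=1$ for $a\ge1-s$, and*

$$L(a)\le L(a')\le(a'/a)L(a)\qquad(0<a\le a'). \tag{4}$$

**Lemma 3** (Calibration frequencies of trained sets). *For $A\in\mathcal F_0\otimes\mathcal B$, let $N(A)=n^{-1}\sum_{i\in I}\mathbf 1_A(\omega,Z_i)$. Then*

$$\mathbb E\big(\mu(A_\omega)-N(A)\big)_+\le\epsilon_n, \tag{5}$$

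$$\mathbb E\big(N(A)-\mu(A_\omega)\big)_+\le2\epsilon_n+\frac1n\sum_{i\in I}\nu_i^{\rm s}(A). \tag{6}$$

**Lemma 4** (Mixing or exact dating). *Let $(G_i)$ be as in (B2), with finitely or infinitely many coordinates.*

*(a) If $\|T^k\|_{\rm HS}\le1/2$, then $\beta_G(k)\le\|T^k\|_{\rm HS}$.*

*(b) If no power of $T$ is Hilbert–Schmidt, there is a Borel map $\chi:\mathcal H^2\to\mathbb N\cup\{\infty\}$ such that $\chi(W_0,W_k)=k$ almost surely for every $k\ge1$. For an independent copy $W'$ of $W_0$, $\chi(W_0,W')=\infty$ almost surely.*

**Lemma 5** (Chains with a spectral gap). *Let $(U_i)$ be a stationary Markov chain whose transition operator has norm at most $\rho<1$ on mean-zero $L^2$ functions. Let $S_i=S(\xi,U_i)$, where $\xi$ and $(U_i)_{i\ge1}$ are conditionally independent given $U_0$. For $0\le\ell<n$,*

$$\mathbb P(S_t>\hat q)\le\frac{\alpha n}{n-\ell}+\beta_U(g+\ell+1)+2\{(1-\rho)(n-\ell)\}^{-1/3}.$$

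## 5. Proofs

We use upper quantiles in the following form. If $\gamma$ is a finite measure and $0<a<\gamma(\mathcal Z)$, then $u=\sup\{v:\gamma(S\ge v)\ge a\}$ is finite and

$$\gamma(S>u)\le a\le\gamma(S\ge u). \tag{7}$$

When $S$ depends measurably on the training block, so does $u$.

### 5.1. Proofs of the Lemmas

**Proof of Lemma 1.** Let $l>k$. On $\mathcal G_l$, the measure $\mathbb E_R[f_k\mid\mathcal G_l]R$ is absolutely continuous and bounded above by $\lambda_l$. Hence $\mathbb E_R[f_k\mid\mathcal G_l]\le f_l$, and

$$\big\|f_l-\mathbb E_R[f_k\mid\mathcal G_l]\big\|=s_k-s_l.$$

In particular, $s_k$ decreases. For fixed $k$, the conditional expectations converge in $L^1(R)$ as $l\to\infty$, by the reverse martingale theorem. Therefore

$$\limsup_{l,l'\to\infty}\|f_l-f_{l'}\|\le2\big(s_k-\lim_ls_l\big).$$

Letting $k\to\infty$ shows that $(f_l)$ is Cauchy. Take $f$ to be the upper limit along an almost everywhere convergent subsequence, set to zero where it is infinite. This version is measurable with respect to every $\mathcal G_k$.

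The bounds on $s_k$ follow. The marginal bounds and the formula for $b_\infty$ follow from $f_kR\le\lambda_k$ and $b(k)=\int(1-f_k)_+\,dR$.

Under (A1), for almost every $z$, the average of the $f^{(i)}(\cdot,z)$ tends to $\bar f(z)$ in $L^1(\mathbb P)$. The error is at most $2\bar f(z)$, so $\delta_n\to0$ by dominated convergence. Taking $d=\lceil\sqrt n\rceil$ gives $\epsilon_n\to0$. ∎

**Proof of Lemma 2.** Set $f=0$ wherever $\bar f(z)\in\{0,\infty\}$, which changes $f$ only on a null set. Put $\Lambda=f/\bar f$, with $0/0=0$. For $a\ge1-s$, take $A^a=\Omega\times\mathcal Z$. This gives $L(a)=1$.

For $a<1-s$, fix a Borel injection $\iota:\mathcal Z\to[0,1]$ and define

$$A^a=\{\Lambda>c(\omega)\}\cup\{\Lambda=c(\omega),\ \iota(z)\le v(\omega)\}.$$

Here $c(\omega)=\inf\{c\ge0:\mu(\Lambda(\omega,\cdot)>c)\le a\}$, and $v(\omega)$ is the least value in $[0,1]$ for which $\mu(A^a_\omega)=a$. Such a value exists because $\mu$ is atomless. Both $c$ and $v$ are measurable with respect to every $\mathcal F_{-k}$.

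The Neyman–Pearson lemma shows that $A^a_\omega$ is optimal. Thus $H_a$ is the integral over $[0,a]$ of the decreasing rearrangement of $\Lambda(\omega,\cdot)$ under $\mu$. Concavity and (4) follow. ∎

**Proof of Lemma 3.** Put $J_i=\mathbf 1_A(\omega,Z_i)$ and $a_i=\int_{A_\omega}f^{(i)}\,d\pi$. By stationarity,

$$\mathbb E\Big|\frac1n\sum_{i\in I}a_i-\mu(A_\omega)\Big|\le\delta_n. \tag{8}$$

Fix $d\le n$. Let $p_i=\mathbb E[J_i\mid\mathcal F_{i-d}]$ for $i\ge d$, and let $p_i=J_i$ for $i<d$.

For $i\ge d$, the set $A$ belongs to $\mathcal F_{i-d}\otimes\mathcal B$. Dropping the singular part of the law of $(\omega,Z_i)$ on this σ-field gives

$$p_i\ge\int_{A_\omega}f_d^{(i)}\,d\pi\quad\text{almost surely}.$$

Hence $\mathbb E(a_i-p_i)_+\le e_d$. For the fewer than $d$ other indices, $\mathbb E(a_i-p_i)_+\le\mathbb Ea_i\le1$.

The variables $J_i-p_i$ have second moments at most $1/4$ and are orthogonal at lags $d$ or more. Their average over $I$ therefore has $L^1$ norm at most $\sqrt{d/n}$. Together with (8), this bounds the left side of (5) by $\delta_n+e_d+d/n+\sqrt{d/n}$, which proves (5).

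Next, $\mathbb EJ_i=\nu_i(A)\le\mathbb Ea_i+e_i+\nu_i^{\rm s}(A)$. Since $e_i$ is nonincreasing and at most $2$,

$$\delta_n+\frac1n\sum_{i\in I}e_i\le\delta_n+\min_{d\le n}\{e_d+2d/n\}\le\epsilon_n. \tag{9}$$

Hence $\mathbb E[N(A)-\mu(A_\omega)]\le\epsilon_n+n^{-1}\sum_{i\in I}\nu_i^{\rm s}(A)$. Adding (5) gives (6). ∎

**Proof of Lemma 4.** (a) Let $c_j$ be the singular values of $T^k$. In the singular bases, $(G_0,G_k)$ consists of independent standard normal pairs with correlations $c_j$, together with independent unpaired coordinates. Its density with respect to the product of its marginals has second moment

$$\prod_j(1-c_j^2)^{-1}\le(1-\|T^k\|_{\rm HS}^2)^{-1}.$$

The Markov property and the Cauchy–Schwarz inequality give

$$\beta_G(k)\le\tfrac12\|T^k\|_{\rm HS}(1-\|T^k\|_{\rm HS}^2)^{-1/2}\le\|T^k\|_{\rm HS}.$$

(b) Let $\gamma_k$ be the law of $(G_0,G_k)$. Let $\gamma_\infty$ be the product law, and put $T^\infty=0$. Fix $1\le k<l\le\infty$ and set $D=T^k-T^l$. The operator $\mathrm{Id}-T^{l-k}$ is invertible, and $T^k=D(\mathrm{Id}-T^{l-k})^{-1}$. Hence $D$ is not Hilbert–Schmidt.

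Let $D_j$ be the leading $j\times j$ block of $D$, so that $\|D_j\|_{\rm HS}\to\infty$. For large $j$, define

$$B_j=D_j/\|D_j\|_{\rm HS}^2,\qquad Q_j(x,y)=y^\top B_jx-\operatorname{tr}(B_j^\top T^l).$$

The mean of $Q_j$ is $1$ under $\gamma_k$ and $0$ under $\gamma_l$. With $C=T^k$ or $C=T^l$ respectively, the Gaussian fourth moment formula gives

$$\operatorname{Var}Q_j=\|B_j\|_{\rm HS}^2+\operatorname{tr}\big((B_jC^\top)^2\big)\le2\|D_j\|_{\rm HS}^{-2}.$$

Along a subsequence these bounds are summable. Then $Q_j\to1$ almost surely under $\gamma_k$, and $Q_j\to0$ almost surely under $\gamma_l$.

The countably many measures $\gamma_k$ are thus pairwise singular, and so are carried by disjoint Borel sets. Let $\chi(w,w')$ be the index of the set containing $(\Psi^{-1}w,\Psi^{-1}w')$, and let it be $\infty$ where this is undefined. The inverse is Borel by the Lusin–Souslin theorem. ∎

**Proof of Lemma 5.** Put $n'=n-\ell$, $\delta=\{(1-\rho)n'\}^{-1/3}$ and $a=\alpha n/n'+\delta$. We may assume $a<1$. Choose $u(\xi)$ by (7) for the stationary law.

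A miss implies either that $S_t>u$, or that at most $\alpha n$ of the last $n'$ calibration scores are at least $u$. The union of these events depends only on $\xi$ and $(U_i)_{i>g+\ell}$. At a cost of $\beta_U(g+\ell+1)$, we may treat these two as independent.

Given $\xi$, the first event then has probability at most $a$. The fraction of the last $n'$ scores that are at least $u$ has mean at least $a$. Its variance is at most $(1+\rho)/\{4n'(1-\rho)\}\le\delta^3/2$. By Chebyshev's inequality, the second event has probability at most $\delta/2$. ∎

### 5.2. Proof of Theorem 1

Lemma 1 gives $\Delta_n\to0$. Write $\epsilon=\epsilon_n$. We may assume $\Delta_n<1$. Note that $e_t\le\epsilon$ and $1/n\le\sqrt\epsilon$.

*Step 1: the upper bound.* Let $a=\alpha+\sqrt\epsilon$. By (4), $L(a)\le L(\alpha)+\sqrt\epsilon/\alpha$. If $a\ge1-s$, then $L(a)=1$ and (a) follows.

Otherwise, fix a trained score and choose $u(\omega)$ by (7) for $\mu$. If $\hat q<u$, then $N(\{S\ge u\})\le(\kappa-1)/n\le\alpha$. Each section of $\{S\ge u\}$ has $\mu$-measure at least $a$. By (5) and Markov's inequality, $\mathbb P(\hat q<u)\le\sqrt\epsilon$.

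Each section of $\{S>u\}$ has $\mu$-measure at most $a$. Therefore

$$\mathbb P(S_t>u)\le s_t+e_t+\int_{\{S>u\}}f^{(t)}\,dR\le s+2\epsilon+\mathbb E[H_a\circ\vartheta^t]=L(a)+2\epsilon.$$

Adding the two probabilities proves (a).

*Step 2: a score attaining the bound.* Suppose that $C\in\mathcal F_0\otimes\mathcal B$ satisfies

$$\frac1n\sum_{i\in I}\nu_i^{\rm s}(C^c)\le\epsilon,\qquad \nu_t(C)\le\epsilon. \tag{10}$$

Let $a=\alpha-2\sqrt\epsilon>0$, and let $D_t\in\mathcal F_0\otimes\mathcal B$ be an $R$-null set carrying $\nu_t^{\rm s}$. Define

$$A=\Big(\{(\omega,z):(\vartheta^t\omega,z)\in A^a\}\cup D_t\Big)\setminus C.$$

Since $A^a\in\mathcal G_t$, we have $A\in\mathcal F_0\otimes\mathcal B$. Also $\mu(A_\omega)\le a$ almost surely, and

$$\nu_t(A)\ge s_t+\mathbb EH_a-e_t-\nu_t(C)\ge L(a)-2\epsilon.$$

Take $S=\mathbf 1_A$. If $\hat q=1$, then $N(A)\ge\kappa/n>\alpha-1/n\ge a+\sqrt\epsilon$. By (6) and (10), this has probability at most $3\sqrt\epsilon$. Using (4),

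$$\mathbb P(S_t>\hat q)\ge L(a)-2\epsilon-3\sqrt\epsilon\ge L(\alpha)-\Delta_n.$$

This score may use the infinite past. However, the sets that depend on $z$ and finitely many past observations form an algebra generating $\mathcal F_0\otimes\mathcal B$. They approximate $A$ arbitrarily well under the finite measure $\nu_t+\sum_{i\in I}\nu_i$. The same lower bound therefore holds for $M_n(g,g')$.

*Step 3: the choice of $C$ in (c).* If $s=0$, take $C=\varnothing$, and use $s_i\le e_i$ and (9). If the singular parts are pairwise singular, take an $R$-null set that carries every $\nu_i^{\rm s}$, $i\in I$, and is null for $\nu_t^{\rm s}$.

*Step 4: the choice of $C$ in (b).* Identify $\mathcal F_0\otimes\mathcal B$ with the Borel σ-field of the Polish space $\mathcal Z^{\{\dots,-1,0\}}\times\mathcal Z$. By inner regularity, there is a compact $R$-null set $C$ satisfying the first condition in (10). It does not depend on $t$.

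Given $\delta>0$, outer regularity and compactness provide a finite union $O\supset C$ of open rectangles with $R(O)<\delta$. The set $O$ is also a finite disjoint union of measurable rectangles $E\times B$. By ergodicity,

$$\nu_j(E\times B)=\mathbb P(E\cap\{Z_j\in B\})$$

converges to $R(E\times B)$ in Cesàro mean. The Cesàro means of $\nu_j(C)$ therefore have upper limit at most $\delta$. Since $\delta$ is arbitrary, they tend to zero. Hence $\nu_t(C)\le\epsilon$ for a set of $t$ of density one. ∎

### 5.3. Proof of Corollary 1

(a) If $\alpha<1-s$, concavity gives $\mathbb EH_\alpha\ge\frac{\alpha}{1-s}\mathbb EH_{1-s}=\alpha$. In all cases, $L(\alpha)\ge\min\{1,\alpha+s\}$.

If $L(\alpha)=\alpha$, then $s=0$. The marginals of $fR$ are then $\mathbb P$ and $\pi$, so $\bar f=1$ and $H_1=1$. Concavity gives $H_\alpha\ge\alpha$, and hence $H_\alpha=\alpha$ almost surely. A concave function that meets its chord at an interior point is linear. Thus $f=1$ almost everywhere, and $b_\infty=0$.

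Conversely, $b_\infty=0$ gives $f\ge1$. Hence $f=1$, $s=0$ and $L(\alpha)=\alpha$.

(b) Each function $f(\cdot,z)$ is measurable with respect to $\bigcap_i\mathcal F_i$, so $f=\bar f\le1$ almost everywhere. It follows that $H_\alpha=\min\{\alpha,1-s\}$ and $b_\infty=s$.

(c) We use Berbee's periodicity theorem [12]; see also [13, Section 4]. It states that a stationary ergodic sequence has $\beta_\infty=1-1/\ell$ for some $\ell\in\mathbb N\cup\{\infty\}$. If $\ell<\infty$, the $\vartheta^\ell$-invariant σ-field has $\ell$ atoms of equal probability, permuted cyclically by $\vartheta$. Conditionally on each atom, the sequence of consecutive blocks of length $\ell$ is β-mixing.

If $\ell=\infty$, then $b_\infty=\beta_\infty=1$. Hence $f=0$ and $L(\alpha)=1$.

Otherwise, let $J\in\mathbb Z/\ell\mathbb Z$ label the atoms, with $J\circ\vartheta=J+1$. Being $\vartheta^\ell$-invariant, $J$ is almost surely a function of the past and also of the future. The Markov property then gives $J=j(Z_0)$ for some Borel map $j$. Given $J$, the law of $Z_0$ is $\pi(\,\cdot\mid j=J)$. Conditional β-mixing now yields

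$$s=0,\qquad f(\omega,z)=\ell\,\mathbf 1\{j(z)=J(\omega)\}.$$

Thus $L(\alpha)=\min\{1,\ell\alpha\}$.

(d) Let $V_i=(X_i,W_i)$. The observation $Z_i$ is a Borel bijective function of $(V_i,\eta_i)$. The errors contribute the same independent factors to $\lambda_k$ and to $R$. Hence $(Z_i)$ and $(V_i)$ have the same $s$, $L$ and $\epsilon_n$, and the singularity condition in Theorem 1(c) is the same for both.

Apply Steps 2–4 to $(V_i)$, obtaining a set $A$ based on finitely many training covariates. Take $\hat\sigma=\sigma/(1+c\mathbf 1_A)$, so that $S_i=|\eta_i|(1+c\mathbf 1_A(\omega,V_i))$. Whenever the binary score misses,

$$\hat q\le\max_{i\in I}|\eta_i|,\qquad S_t=(1+c)|\eta_t|.$$

Let $c\to\infty$. ∎

Multiplying $\hat\sigma$ by a constant leaves the interval unchanged. When $\sigma$ is bounded away from zero, a variance floor therefore does not prevent this construction.

### 5.4. Proof of Proposition 1

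We may assume $d\le n/16$. Put $\ell=\lfloor n/d\rfloor-2$ and $n'=\ell d\ge n-3d$, and let $I'=\{g+d+1,\dots,g+d+n'\}$. Let $q'$ be the $\kappa$-th largest score in $I'$, with $q'=-\infty$ if $\kappa>n'$. Then $q'\le\hat q$, and $q'$ is $\mathcal F_{t-d}$-measurable.

Let $F$ be the distribution function of $S(\omega,\cdot)$ under $\pi$, and let $\hat F$ be the empirical distribution function of the scores in $I'$. At most $\alpha n$ of these scores exceed $q'$. Hence

$$\mathbb P(S_t>\hat q)\le b(d)+\mathbb E[1-F(q')]\le b(d)+\frac{\alpha n}{n'}+\mathbb E\|\hat F-F\|_\infty.$$

Split $I'$ into its $d$ residue classes modulo $d$. Within each class, successively couple $Z_i$, given $\mathcal F_{i-d}$, maximally with a variable $Z_i^*$ of conditional law $\pi$, using fresh auxiliary randomness. Then $\mathbb P(Z_i\ne Z_i^*)=b(d)$. The $\ell$ new variables in a class are iid and independent of $\mathcal F_0$.

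The Dvoretzky–Kiefer–Wolfowitz inequality [14] bounds the probability that their empirical distribution function deviates by more than $x$ by $2e^{-2\ell x^2}$. Integrating and averaging over the classes gives

$$\mathbb E\|\hat F-F\|_\infty\le b(d)+1.3/\sqrt\ell.$$

Since $n'\ge13n/16$, we have $\alpha n/n'\le\alpha+\sqrt{d/n}$ and $1.3/\sqrt\ell\le1.5\sqrt{d/n}$. ∎

### 5.5. Proof of Theorem 2

(a) If $T^{k_0}$ is Hilbert–Schmidt, then $\|T^k\|_{\rm HS}\le\|T^{k_0}\|_{\rm HS}\|T^{k-k_0}\|$ decays geometrically. Lemma 4(a) applies, and β-mixing coefficients are subadditive over independent sequences. Thus $(Z_i)$ is geometrically β-mixing. In particular it is ergodic, with $s=0$ and $L(\alpha)=\alpha$. Parts (a) and (c) of Theorem 1 give the limit.

(b) Use the map $\chi$ of Lemma 4(b). Set $\hat\beta=\beta_0$ and

$$(\hat m,\hat\sigma)(w)=\begin{cases}(m(w),\ e^{r_\sigma}\sigma(w)),&\chi(W_0,w)\in I,\\(m(w)-r_m\sigma(w),\ e^{-r_\sigma}\sigma(w)),&\chi(W_0,w)=t,\\(m(w),\ \sigma(w)),&\text{otherwise}.\end{cases}$$

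Almost surely, the calibration scores are $e^{-r_\sigma}|\eta_i|$ and the test score is $e^{r_\sigma}|\eta_t+r_m|$. The coverage is therefore (3), which tends to zero as $r_\sigma\to\infty$.

(c) The fit above is $(r_m,r_\sigma)$-accurate. It agrees with the truth almost everywhere because $\chi(W_0,W')=\infty$ almost surely.

For any other accurate fit, condition on the training block and all covariates. The scores become independent variables $e^{v_i}|\eta_i+u_i|$, with $|u_i|\le r_m$ and $|v_i|\le r_\sigma$. By symmetry and unimodality, $\mathbb P(|\eta_0+u|\le x)$ is nonincreasing in $|u|$.

Each calibration score is thus stochastically at least $e^{-r_\sigma}|\eta_0|$, and the test score is stochastically at most $e^{r_\sigma}|\eta_0+r_m|$. The coverage indicator increases with each calibration score and decreases with the test score. Hence the coverage is at least (3). ∎

### 5.6. Proof of Theorem 3

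Put $d=\lceil\sqrt n\rceil$, and note that $K=\rho^{-2\tau}$.

*Upper bound.* Only $\theta<1-\alpha$ needs proof. Apply Lemma 5 with $U_i=(G_i,\eta_i)$, with $\xi$ the training block, and with $\ell=\lceil(\tau-g)_+\rceil+d$. The transition operator has norm $\rho$ on mean-zero functions, for every $K$. By Lemma 4(a), for large $n$,

$$\beta_U(g+\ell+1)\le\sqrt{K+p}\,\rho^{\tau+d}\le\sqrt{1+p}\,\rho^d\to0.$$

Since $\ell/n\to\theta$, the bound of Lemma 5 tends to $\alpha/(1-\theta)$.

*Lower bound.* If $\theta=0$, the score $|\eta_i|$ has miscoverage $\kappa/(n+1)\to\alpha$. If $\theta>0$, put $\ell=\min\{\lfloor\tau-g\rfloor,n\}-d$ and $v=g+\ell$. Then

$$\ell/n\to\min\{\theta,1\},\qquad v\le\tau-d,\qquad t\ge v+d.$$

The statistic $Q_i=K^{-1}\sum_{j\le K}G_{0,j}G_{i,j}$ is a function of $(W_0,W_i)$. It has mean $\rho^i$ and variance at most $2\rho^{2\tau}$. Use the score

$$S_i=|\eta_i|\,\mathbf 1\{Q_i\le\rho^v/2\}.$$

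For $1\le i\le v$, Chebyshev's inequality gives $\mathbb P(Q_i\le\rho^v/2)\le8\rho^{2d}$. Once $\rho^d\le1/4$, it also gives $\mathbb P(Q_t>\rho^v/2)\le32\rho^{2d}$. Outside an event of probability at most $(8n+32)\rho^{2d}\to0$, the first $\ell$ calibration scores vanish and $S_t=|\eta_t|>0$.

A miss then occurs whenever fewer than $\kappa$ of the remaining $n-\ell$ values $|\eta_i|$ are at least $|\eta_t|$. By exchangeability, this last event has probability $\min\{1,\kappa/(n-\ell+1)\}$, which has the required limit. ∎

### 5.7. Proof of Proposition 2

Let $Z_i=(Z_{i,j})_{j\ge1}\in[0,1]^{\mathbb N}$ have independent stationary coordinates. Coordinate $j$ equals zero with probability $1-1/j$ and is otherwise uniform on $(0,1)$. At each step it is redrawn from this law with probability $2^{-j}$ and otherwise retained. Every finite set of coordinates is mixing, so (A1) holds. The first coordinate gives (A2).

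For each $k$, the events $\{Z_{0,j}=Z_{k,j}\ne0\}$ are independent, with probabilities $(1-2^{-j})^k/j$. These have infinite sum, so one of the events occurs almost surely. For two independent copies, almost surely none occurs. Thus $b(k)=1$ for all $k$, and $L(\alpha)=1$.

Now let $g+g'\le n$, so that $t\le2n+1$. Choose an integer $J$ with $n2^{-J}\asymp\sqrt{\log n}$. A coordinate can change only at a redraw in which its old or new value is nonzero. The probability that some coordinate $j>J$ changes between times $0$ and $t$ is therefore at most

$$t\sum_{j>J}2^{-j}\,\frac2j=O\big((\log n)^{-1/2}\big).$$

Outside this event, the scores agree with those obtained by freezing these coordinates at their time-zero values. The frozen scores are functions of the training block and of $U_i=(Z_{i,j})_{j\le J}$.

The chain $(U_i)$ has norm $1-2^{-J}$ on mean-zero functions. Once every coordinate has been redrawn, it is independent of its initial state, so

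$$\beta_U(k)\le\sum_{j\le J}\exp(-k2^{-j}).$$

Apply Lemma 5 with $\ell=\lceil n(\log n)^{-1/4}\rceil$. We have $\ell/n\to0$, $\ell2^{-J}\to\infty$ and $(n-\ell)2^{-J}\to\infty$. The bound tends to $\alpha$, uniformly over the scores and these buffers. ∎

## 6. Examples

### 6.1. The Untruncated Simulation Design

With the orthonormal sine basis $(\phi_j)$, the untruncated curves of [2] are

$$W_i=\sum_{j\ge1}\frac{\sqrt{12}}{j}\Big(\Phi(G_{i,j})-\frac12\Big)\phi_j.$$

They lie in a compact subset of $L^2[0,1]$, and every finite principal component projection is geometrically β-mixing. Nevertheless, no power of $T=\rho\,\mathrm{Id}$ is Hilbert–Schmidt, however small $\rho>0$ is.

Take $\alpha=0.1$, normal errors and the exact regression function. If the fitted scale is everywhere within a factor $1.1$ of the truth, the limit of (3) is $2\Phi(1.645/1.21)-1\approx0.83$. With a factor $2$ it is about $0.32$. No buffer changes these values.

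### 6.2. Long Memory

Let $Z_i=\sum_{j\ge0}A_j\xi_{i-j}$ be an almost surely convergent linear process in finite dimension. Suppose that $A_0$ is invertible and the iid innovations have a density. Put $V_k=\sum_{j\ge k}A_j\xi_{-j}$, and let $V_k'$ be an independent copy.

By convexity, $b(k)$ is at most the expected total variation distance between the translates of the law of $A_0\xi_0$ by $V_k$ and by $V_k'$. This tends to zero, because $V_k\to0$ and translation is continuous in $L^1$. Every learner is therefore asymptotically valid. This covers Gaussian long-memory processes that are not strongly mixing, without the consistency assumption of [8] or the independent training of [9].

### 6.3. Intermediate Losses

Take the curves of Section 6.1 as the observations. Independently retain each with probability $c\in(0,1)$, and replace the others by independent copies. The resulting series is strongly mixing, and $b(k)\le c$ by convexity.

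The past almost surely contains a retained curve. With probability at least $c$, the map $\chi$ therefore assigns a finite lag to the curve at time $k$ relative to some past curve. This event is null under the product law. Hence $b(k)=c$ and $L(\alpha)=\min\{1,\alpha+c\}$. Every loss between $0$ and $1-\alpha$ thus occurs under strong mixing.

## 7. Discussion

### 7.1. Relation to Earlier Work

Proposition 1 has the square-root form of the bound in [4], with $b$ in place of $\beta$. Under geometric β-mixing, the $O(\log n/n)$ bound of [5] is faster, and we do not improve that rate. Theorem 1 instead identifies the limit for each process, including those for which the β-mixing bounds do not vanish.

Theorem 2 shows that, without β-mixing, accuracy assumptions of the kind used in [6–8] cannot simply be dropped for functional covariates. Nor can they be replaced by accuracy under the marginal law. The theorem does not contradict [2], which assumes β-mixing of the whole curve.

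Several ingredients are classical. The lagged martingale decomposition in Lemma 3 is standard and appears, for example, in [10]. Lemma 4 is an instance of the Feldman–Hájek dichotomy and the Hilbert–Schmidt criterion for Gaussian absolute regularity [15]. It is also well known that strong mixing does not imply β-mixing [13]. The time $\tau$ is the usual cutoff time of a product chain [16]. Worst-case coverage under a prescribed distribution shift is studied in [17]. Here the series is stationary, and the shift arises from conditioning on the training block.

### 7.2. Limitations and Future Work

All guarantees are marginal. The remainder in Theorem 1 depends on the process, and its general lower bound may need a long training block. The lower bounds in Theorems 2 and 3 need only one training curve.

The necessity in Corollary 1 concerns validity over all buffers. For a prescribed short buffer, Theorem 1(c) and Theorem 2 give the answer in broad classes, while Proposition 2 shows that it can differ outside them. We do not have a characterization for $g=g'=0$ that covers every ergodic series.

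## 8. Conclusions

For a stationary ergodic series with an atomless marginal law, the miscoverage of trained split conformal prediction, in the worst case over learners and buffers, converges to $L(\alpha)$. This limit is nominal exactly when $b(k)\to0$. Long memory is compatible with that condition, whereas infinitely many weakly autocorrelated components can violate it. In the Gaussian-driven functional model, buffers then give no protection, and the coverage that can be guaranteed is determined by the uniform accuracy of the fit.
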